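# CONTINUOUS SELECTIONS OF DOMINATING EFFICIENT POINTS IN NONCONVEX PARAMETRIC PROBLEMS WITH FINITELY MANY OBJECTIVES

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study the set $\mathcal R(p,y)$ of efficient points that dominate a given point $y$ in a parametric vector optimization problem. The coderivative formulas of Xue, Li, Liao and Yao assume that $\mathcal R$ has an upper Lipschitzian selection at each nearby point of its graph. We prove that, if the objective space is finite-dimensional and the profile map has locally closed graph, this assumption yields locally a single continuous selection, which is upper Lipschitzian at every efficient point. The problem need not be convex, and the pointed closed convex ordering cone is arbitrary. The result comes from a selection theorem of Michael type for $\mathcal R$, and it fails in $\ell^1$. For polyhedral cones, in the same setting, we characterize the existence of a continuous selection and show that a Lipschitzian $\mathcal R$ has Lipschitzian selections.

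## 1. INTRODUCTION

Sensitivity analysis in vector optimization describes how the set $\mathcal F(p)$ of efficient points depends on a parameter $p$. Tanino [18] used contingent derivatives for this purpose. Coderivatives of $\mathcal F$ were studied by Huy, Mordukhovich and Yao [6], by Chuong and Yao [4] and, for convex problems, by An, Hung and Tuyen [1].

To correct the formulas of [4, 6], Xue, Li, Liao and Yao [19] introduced the map
$$\mathcal R(p,y)=\mathcal F(p)\cap(y-K),$$
where $K$ is the ordering cone. They assumed that $\mathcal R$ admits a local upper Lipschitzian selection *around* the reference point. This provides a separate selection for each nearby point of the graph, and each selection is controlled at one point only. It is natural to ask whether there is also one continuous selection. Such a selection is a rule that replaces each outcome by an efficient outcome at least as good, and that is stable under changes of both the outcome and the problem.

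The general selection theorems do not answer this question. Michael's theorem [10] and Messerschmidt's pointwise Lipschitz theorem [9] require convex values. So does Brown's criterion [3], which tests a map into $\mathbb R^m$ by passing to the inner limit $m$ times. The theorems for nonconvex values in [11, 12, 14] assume that the values are suitably connected or paraconvex. Nothing of this kind is assumed for $\mathcal R$.

There is also a literature on the topology of one fixed efficient set. Peleg [13] proved that the efficient set of a closed convex set is contractible, and that it is a retract of a convex set when it is closed. Luc [8] treated more general cones, and Slavov [17] constructed retractions for concave objectives of which one is strictly quasiconcave. For the componentwise order, Benoist [2] proved contractibility for simply shaded sets, which need not be convex. A retraction, however, need not send a point to one that dominates it. Example 3.1 gives a compact convex set with closed efficient set for which no continuous retraction of the profile does so.

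In this paper, we show that the order structure can take the place of convexity. Let the objective space be finite-dimensional. We work under a compactness condition which holds near every efficient point around which the profile map has closed graph. The results are the following.

* For every pointed closed convex cone, $\mathcal R$ is inner semicontinuous if and only if its values are the images of a continuous family of retractions of the objective space (Theorem 3.1). Thus contractibility of the values is a conclusion. This answers the question above (Theorem 3.2).
* For polyhedral cones, $\mathcal R$ has a continuous selection as soon as it has, for each point, a selection continuous at that point. An explicit intersection condition is necessary and sufficient (Theorem 3.3).
* For polyhedral cones, the family of retractions can be chosen Lipschitzian if and only if $\mathcal R$ is Lipschitzian (Theorem 3.4).

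Examples show that Theorem 3.2 fails in $\ell^1$ and that the pointwise criterion of Theorem 3.3 fails for the semidefinite cone.

Section 2 contains the definitions and two preparatory facts. In Section 3, we first study how far a point can be improved in a given direction. We then prove the selection theorem, and finally treat polyhedral cones.

The spaces $P$ and $X$ are Banach spaces. Except in Example 3.2, $Y$ is a Euclidean space of dimension $m$. Products carry the sum norm, and $B_\eta(x)$ is a closed ball. The cone $K\subset Y$ is closed, convex and pointed, and $y\preceq y'$ means $y'-y\in K$. We fix a linear functional $\ell$ with $\ell(k)\ge\|k\|$ for all $k\in K$. The convex hull, affine hull and relative interior are denoted by conv, aff and ri.

## 2. BASIC DEFINITIONS AND PRELIMINARIES

Given $F:P\times X\rightrightarrows Y$ and $C:P\rightrightarrows X$, consider the problem
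$$\mathrm{Min}_K\{F(p,x)\mid x\in C(p)\}.$$
Put $\bar F(p)=F(p,C(p))$ and
$$\mathcal F(p)=\{y\in\bar F(p)\mid (y-K)\cap\bar F(p)=\{y\}\}.$$
The *profile map* is $\bar F+K$, and $\mathcal E$ denotes its graph. A pair $(p,y)$ is called *efficient* if it belongs to $\operatorname{gph}\mathcal F$.

**Definition 2.1.** (Cf. [19].)

(i) A single-valued map $f$ is *upper Lipschitzian* at $\bar w$ if $\|f(w)-f(\bar w)\|=O(\|w-\bar w\|)$ as $w\to\bar w$ in the domain of $f$.

(ii) $\mathcal R$ *admits a local upper Lipschitzian selection at* $(\omega,z)\in\operatorname{gph}\mathcal R$ if it has a selection $f$ on a neighborhood of $\omega$ in $\operatorname{dom}\mathcal R$ which is upper Lipschitzian at $\omega$ and satisfies $f(\omega)=z$. It admits one *around* a point if it admits one at all points of $\operatorname{gph}\mathcal R$ near that point.

(iii) $\mathcal R$ is *inner semicontinuous on* $\Omega\subset\operatorname{dom}\mathcal R$ if, whenever $\omega_n\to\omega$ in $\Omega$ and $z\in\mathcal R(\omega)$, there are $z_n\in\mathcal R(\omega_n)$ with $z_n\to z$.

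(iv) $\mathcal R$ is *Lipschitzian on* $\Omega$ if there is $L$ such that $\operatorname{dist}(z,\mathcal R(\omega'))\le L\|\omega-\omega'\|$ for all $\omega,\omega'\in\Omega$ and $z\in\mathcal R(\omega)$.

For $\omega=(p,y)\in\mathcal E$ and $k\in Y$, write $\omega-k=(p,y-k)$. The sets of feasible and of efficient improvements of $\omega$ are
$$U(\omega)=\{k\in K\mid\omega-k\in\mathcal E\},\qquad W(\omega)=y-\mathcal R(\omega).$$
For $k\in U(\omega)$, the definitions give
$$0\preceq k'\preceq k\ \Longrightarrow\ k'\in U(\omega),\tag{1}$$
$$U(\omega-k)=(U(\omega)-k)\cap K,\qquad W(\omega-k)=(W(\omega)-k)\cap K.\tag{2}$$
Since $K$ is pointed, $\omega$ is efficient if and only if $U(\omega)=\{0\}$. Hence $W(\omega)$ is the set of maximal elements of $U(\omega)$.

**Definition 2.2.** A nonempty set $\Omega\subset\mathcal E$ is *admissible* if

(A1) $\omega-k\in\Omega$ whenever $\omega\in\Omega$ and $k\in U(\omega)$;

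(A2) whenever $\omega_n\to\omega$ in $\Omega$ and $k_n\in U(\omega_n)$, a subsequence of $(k_n)$ converges to a point of $U(\omega)$.

On an admissible set each $U(\omega)$ is compact. Maximizing $\ell$ over $U(\omega)\cap(k+K)$ shows that
$$\text{for each }k\in U(\omega)\text{ there is }a\in W(\omega)\text{ with }k\preceq a.\tag{3}$$
In particular, $\Omega\subset\operatorname{dom}\mathcal R$, so the domination property need not be assumed.

**Proposition 2.1.** (i) *If $\mathcal E$ is nonempty and closed and every $U(\omega)$ is bounded, then $\mathcal E$ is admissible.*

(ii) *If $\bar\omega$ is efficient, $\eta>0$ and $\mathcal E\cap B_\eta(\bar\omega)$ is closed, then $B_\eta(\bar\omega)$ contains an admissible set which is a neighborhood of $\bar\omega$ in $\mathcal E$.*

*Proof.* (i) It suffices to show that the sequence $(k_n)$ in (A2) is bounded. Otherwise, along a subsequence, $\|k_n\|\to\infty$ and $k_n/\|k_n\|\to v$. By (1) and closedness, $tv\in U(\omega)$ for all $t\ge0$, a contradiction.

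(ii) Let $\Omega$ consist of those $\omega\in\mathcal E$ for which $\omega-k\in B_\eta(\bar\omega)$ for all $k\in U(\omega)$. Then (A1) follows from (2), and (A2) follows from closedness. If $\Omega$ were not a neighborhood of $\bar\omega$ in $\mathcal E$, then by (1) there would be $\omega_n\to\bar\omega$ and $k_n\in U(\omega_n)$ with $\|k_n\|=\eta/2$. A cluster point of $(k_n)$ would be a nonzero element of $U(\bar\omega)$. ∎

The next fact is a property of Dugundji's extension formula [5].

**Proposition 2.2.** *Let $T$ be a subset of a normed space, let $A\ne\emptyset$ be closed in $T$, and let $g:A\to Y$ be continuous. Then $g$ has a continuous extension to $T$ which is upper Lipschitzian at every point of $A$ at which $g$ is.*

*Proof.* Cover $T\setminus A$ by the open balls with center $w\in T\setminus A$ and radius $\frac12\operatorname{dist}(w,A)$. Take a subordinate locally finite partition of unity $(\varphi_\alpha)$, with corresponding centers $w_\alpha$. Choose $a_\alpha\in A$ with $\|a_\alpha-w_\alpha\|\le2\operatorname{dist}(w_\alpha,A)$, and put $g=\sum_\alpha\varphi_\alpha\, g(a_\alpha)$ on $T\setminus A$.

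If $\varphi_\alpha(w)>0$, then $\|a_\alpha-w\|\le5\operatorname{dist}(w,A)$. Thus $\|a_\alpha-a\|\le6\|w-a\|$ for every $a\in A$, and both assertions follow. ∎

We also use the Steiner point $\operatorname{st}(D)$ of a nonempty compact convex set $D\subset Y$. It belongs to $\operatorname{ri}D$ and is continuous in $D$ for the Hausdorff metric; see [16].

## 3. MAIN RESULTS

In Propositions 3.1–3.3, $\Omega$ is admissible and $\mathcal R$, or equivalently $W$, is inner semicontinuous on $\Omega$. For $\omega\in\Omega$ put
$$V(\omega)=\operatorname{span}W(\omega),\qquad \nu(\omega)=\dim V(\omega)+\dim\operatorname{aff}W(\omega).$$
Then $0\le\nu\le2m$, and $\nu(\omega)=0$ exactly when $\omega$ is efficient. The number $\nu(\omega)$ is odd exactly when $0\notin\operatorname{aff}W(\omega)$, and $\dim V(\omega)=\lceil\nu(\omega)/2\rceil$.

**Proposition 3.1.** (i) *$W$ has compact values and is continuous on $\Omega$ for the Hausdorff metric. The function $\nu$ is lower semicontinuous.*

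(ii) *For each $\omega\in\Omega$, the set $U(\omega)$ contains a neighborhood of $0$ in $K\cap V(\omega)$.*

*Proof.* (i) The efficient pairs are those with $W(\omega)=\{0\}$. By inner semicontinuity, they form a closed subset of $\Omega$.

Let $\omega_n\to\omega$ in $\Omega$ and $k_n\in W(\omega_n)$. Along a subsequence, $k_n\to k\in U(\omega)$. The pair $\omega-k\in\Omega$ is a limit of efficient pairs, so $k\in W(\omega)$. Thus $W$ is compact-valued and upper semicontinuous, hence continuous. The assertion on $\nu$ holds because linear and affine independence persist under small perturbations.

(ii) For $c\in K\cap V(\omega)$, let $\Phi(c)$ be the smallest face of this cone containing $c$. Choose $a\in W(\omega)$ with $\dim\Phi(a)$ maximal, and let $b\in W(\omega)$.

By inner semicontinuity there are $b_n\in W(\omega-a/n)$ with $b_n\to b$. By (2), $a/n+b_n\in W(\omega)$ and $b_n\in K\cap V(\omega)$. The face $\Phi(a/n+b_n)$ contains $a$ and $b_n$, so it equals $\Phi(a)$ by maximality. Since faces are closed, $b\in\Phi(a)$.

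Consequently $\Phi(a)$ spans $V(\omega)$, and $a$ is interior to $K\cap V(\omega)$ in $V(\omega)$. The assertion now follows from (1). ∎

We shall improve a point along a line and then change direction, as is done for lexicographic solutions in bargaining theory [7]. For $\nu(\omega)>0$ and $v\in\operatorname{conv}W(\omega)$, we have $\ell(v)>0$. Define
$$\tau(\omega,v)=\max\{t\ge0\mid tv\in U(\omega)\},\qquad
\sigma(\omega,v)=\begin{cases}\tau(\omega,v),&\nu(\omega)\text{ even},\\ \min\{\tau(\omega,v),1\},&\nu(\omega)\text{ odd}.\end{cases}$$

**Proposition 3.2.** *Let $\nu(\omega)>0$ and $v\in\operatorname{conv}W(\omega)$. Write $\tau=\tau(\omega,v)$ and $\sigma=\sigma(\omega,v)$. Then*

(i) $\tau\le m+1$;

(ii) *there is a unit vector $\xi\in V(\omega)$ such that $\langle\xi,\cdot\rangle$ is nonnegative on $K\cap V(\omega)$ and vanishes on $W(\omega-\tau v)$;*

(iii) $\nu(\omega-\sigma v)<\nu(\omega)$.

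*Proof.* (i) By Carathéodory's theorem, $a/(m+1)\preceq v$ for some $a\in W(\omega)$. Hence $\tau a/(m+1)\in U(\omega)$. Since $a$ is nonzero and maximal, $\tau\le m+1$.

(ii) By (2), $V'=V(\omega-\tau v)$ is a subspace of $V(\omega)$. The cone $K\cap V(\omega)$ has nonempty interior in $V(\omega)$. Suppose that $V'$ contains a point $c$ of this interior. By Proposition 3.1(ii), $\varepsilon c\in U(\omega-\tau v)$ for some $\varepsilon>0$. Since $\delta v\preceq\varepsilon c$ for small $\delta>0$, we obtain $(\tau+\delta)v\in U(\omega)$, which is impossible. Separating $V'$ from the interior of the cone gives $\xi$.

(iii) It suffices to show that $\dim V(\omega-\sigma v)<\dim V(\omega)$. If $\sigma=\tau$, this follows from (ii). Otherwise $\sigma=1$ and $\nu(\omega)$ is odd. Then $W(\omega-v)$ lies in $\operatorname{aff}W(\omega)-v$, which is a linear subspace of dimension $\dim V(\omega)-1$. ∎

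The main difficulty is the continuity of the stopping time. For a general cone, the sections $K\cap V(\omega)$ need not vary continuously with the subspaces $V(\omega)$. The next proof shows that, on a level set of $\nu$, the truncation in $\sigma$ removes the only possible jump of $\tau$.

**Proposition 3.3.** *Let $\omega_n\to\omega$ in $\Omega$ with $\nu(\omega_n)=\nu(\omega)>0$. Let $v_n\in\operatorname{conv}W(\omega_n)$ converge to $v\in\operatorname{ri}\operatorname{conv}W(\omega)$. Then $\sigma(\omega_n,v_n)\to\sigma(\omega,v)$.*

*Proof.* Write $W=W(\omega)$, $V=V(\omega)$, $V_n=V(\omega_n)$, $\tau=\tau(\omega,v)$ and $\tau_n=\tau(\omega_n,v_n)$. By Proposition 3.2(i), it suffices to consider a subsequence along which $\tau_n\to t_0$. By (A2), $t_0\le\tau$, and there is nothing to prove if $t_0=\tau$. Suppose that $t_0<\tau$. We shall show that
$$t_0=1\quad\text{and}\quad0\notin\operatorname{aff}W.\tag{4}$$
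This gives $\sigma(\omega_n,v_n)=\min\{\tau_n,1\}\to1=\sigma(\omega,v)$.

*Step 1: the limit cone.* A basis of $V$ chosen in $W$ is a limit of linearly independent systems in $W(\omega_n)$. Since $\dim V_n=\dim V$, it follows that $V_n\to V$. By the compactness theorem for set convergence [15, Theorem 4.18], we may assume that the cones $Q_n=K\cap V_n$ converge in the Painlevé–Kuratowski sense to a closed convex cone $Q$. Then
$$W\subset Q\subset K\cap V.$$

In this proof interiors are taken in $V$. A linear functional on $V$ which is nonnegative on $Q$ and vanishes at $v$ vanishes on $W$, because $v\in\operatorname{ri}\operatorname{conv}W$. It is therefore zero, and so $v\in\operatorname{int}Q$.

We record two facts:
$$k_n\in V_n,\ k_n\to k\in\operatorname{int}Q\ \Longrightarrow\ k_n\in Q_n\text{ for large }n;\tag{5}$$
$$k_n\in U(\omega_n)\cap V_n,\ k_n\to k\ \Longrightarrow\ k\in U(\omega)\text{ and }W(\omega-k)\subset Q.\tag{6}$$
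If (5) failed, we could separate $k_n$ from $Q_n$ by unit vectors of $V_n$ along a subsequence. A cluster point of these vectors would give a nonzero functional on $V$ which is nonnegative on $Q$ and nonpositive at $k$, a contradiction. For (6), note that $W(\omega_n-k_n)\subset Q_n$ by (2), and use (A2) and inner semicontinuity at $\omega-k$.

Applying (6) to $k_n=\min\{t,\tau_n\}v_n$, we get
$$W(\omega-tv)\subset Q\qquad(0\le t\le t_0).\tag{7}$$
Let $\xi_n$ be given by Proposition 3.2(ii) for $(\omega_n,v_n)$. We may assume that $\xi_n\to\xi$, a unit vector of $V$. Using inner semicontinuity again,
$$\langle\xi,\cdot\rangle\ge0\text{ on }Q,\qquad \langle\xi,\cdot\rangle=0\text{ on }W(\omega-t_0v),\qquad\langle\xi,v\rangle>0.\tag{8}$$

*Step 2: $\langle\xi,\cdot\rangle$ takes at most countably many values on $W\cap\operatorname{int}Q$.* By (3), there is $a\in W$ with $\tau v\preceq a$. The vector
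$$c=a-t_0v=(a-\tau v)+(\tau-t_0)v$$
lies in $\operatorname{int}(K\cap V)$ and in $W(\omega-t_0v)$. By (7) and (8), $c\in Q$ and $\langle\xi,c\rangle=0$.

Let $b\in W\cap\operatorname{int}Q$, and take $\varepsilon>0$ with $k=b-\varepsilon c\in\operatorname{int}Q$. Choose $b_n\in W(\omega_n)$ and $c_n\in Q_n$ converging to $b$ and $c$. By (5), $k_n=b_n-\varepsilon c_n$ satisfies $0\preceq k_n\preceq b_n$ for large $n$. Thus $k_n\in U(\omega_n)\cap V_n$, and (6) gives $W(\omega-k)\subset Q$.

If $b'\in W$ is close to $b$, then $b'-k=\varepsilon c+(b'-b)\in K$. Hence $b'-k\in W(\omega-k)\subset Q$, and
$$\langle\xi,b'-b\rangle=\langle\xi,b'-k\rangle\ge0.$$
So $b$ is a local minimizer of $\langle\xi,\cdot\rangle$ on $W$. Each local minimum value is the minimum over some member of a countable base of $W$. This proves the claim.

*Step 3: proof of (4).* For $0\le t\le t_0$, put
$$W_t=W\cap(tv+K)=tv+W(\omega-tv).$$
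These nonempty compact sets depend continuously on $t$ by Proposition 3.1(i). By (7), $W_t\subset\operatorname{int}Q$ when $t>0$. Therefore the maximum and the minimum of $\langle\xi,\cdot\rangle$ over $W_t$ are continuous functions on $[0,t_0]$ with at most countable range. Both are constant.

By (8), both equal $t_0\langle\xi,v\rangle$ at $t=t_0$. Taking $t=0$, we find that $\langle\xi,\cdot\rangle$ has the constant value $t_0\langle\xi,v\rangle$ on $W$. Since $v\in\operatorname{conv}W$ and $\langle\xi,v\rangle>0$, we obtain $t_0=1$. The constant is positive, so $0\notin\operatorname{aff}W$. ∎

We can now prove the selection theorem.

**Theorem 3.1.** *Let $K$ be any pointed closed convex cone in the finite-dimensional space $Y$, and let $\Omega$ be admissible. Then $\mathcal R$ is inner semicontinuous on $\Omega$ if and only if there is a continuous map $\rho:\Omega\times Y\to Y$ such that*
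$$\rho(\omega,u)\in\mathcal R(\omega)\ \text{ for all }u\in Y,\qquad\rho(\omega,u)=u\ \text{ for all }u\in\mathcal R(\omega).\tag{9}$$
*In this case one $\rho$ can be chosen which is also upper Lipschitzian at $(\bar\omega,\bar y)$ for every efficient pair $\bar\omega=(\bar p,\bar y)\in\Omega$ such that $\mathcal R$ admits a local upper Lipschitzian selection at $(\bar\omega,\bar y)$.*

*Proof.* If $\rho$ exists and $z\in\mathcal R(\omega)$, then $\rho(\cdot,z)$ is a continuous selection with value $z$ at $\omega$. This gives inner semicontinuity.

Conversely, let $\mathcal R$ be inner semicontinuous. The sets $\Omega_j=\{\omega\in\Omega\mid\nu(\omega)\le j\}$ are nonempty and closed in $\Omega$, and $\Omega_{2m}=\Omega$. We construct by induction maps $\rho_j$ on $\Omega_j\times Y$ with all the stated properties. Put $\rho_0((p,y),u)=y$.

*Construction.* Suppose that $\rho_{j-1}$ is given. By Proposition 3.1(i), the set
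$$A=(\Omega_{j-1}\times Y)\cup\{(\omega,u)\mid\omega\in\Omega_j,\ u\in\mathcal R(\omega)\}$$
is a union of two closed subsets of $\Omega_j\times Y$. Define $g=\rho_{j-1}$ on the first and $g(\omega,u)=u$ on the second. These definitions agree on the intersection. Extend $g$ to $\Omega_j\times Y$ by Proposition 2.2.

For $\omega=(p,y)\in\Omega_j$ and $u\in Y$, write $g=g(\omega,u)$. Let $q$ be the point of $\operatorname{conv}W(\omega)$ nearest to $y-g$, and put
$$\theta=\min\{1,\operatorname{dist}(g,\mathcal R(\omega))\},\qquad v=(1-\theta)q+\theta\operatorname{st}(\operatorname{conv}W(\omega)).$$
These quantities are continuous in $(\omega,u)$. We have $\theta=0$ on $A$, and $v\in\operatorname{ri}\operatorname{conv}W(\omega)$ whenever $\theta>0$.

Put $\lambda=\sigma(\omega,v)$ if $\nu(\omega)=j$, and $\lambda=0$ otherwise. By Proposition 3.2, $0\le\lambda\le m+1$ and $\omega-\lambda v\in\Omega_{j-1}$. We may therefore define
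$$\rho_j(\omega,u)=\rho_{j-1}(\omega-\lambda v,\,g).\tag{10}$$
This point lies in $\mathcal R(\omega-\lambda v)\subset\mathcal R(\omega)$.

Suppose that $\theta=0$. Then $v=y-g\in W(\omega)$. If $t\ge0$ and $tv\in U(\omega)$, maximality gives $v=0$ or $t\le1$. In both cases $g\in\mathcal R(\omega-tv)$. Hence, for $t\geq 0$,
$$\theta=0,\quad tv\in U(\omega),\quad\omega-tv\in\Omega_{j-1}\ \Longrightarrow\ \rho_{j-1}(\omega-tv,g)=g.\tag{11}$$
In particular, $\rho_j=g$ on $A$, and (9) holds.

*Continuity.* Let $(\omega_n,u_n)\to(\omega,u)$ in $\Omega_j\times Y$, with corresponding quantities $g_n,v_n,\lambda_n$. If $\theta(\omega,u)>0$, then $\nu(\omega)=j$, and $\nu(\omega_n)=j$ for large $n$. Proposition 3.3 gives $\lambda_n\to\lambda$, and we can pass to the limit in (10).

If $\theta(\omega,u)=0$, consider any subsequence along which the bounded sequence $(\lambda_n)$ converges, say to $t$. Then $tv\in U(\omega)$ by (A2), and $\omega-tv\in\Omega_{j-1}$ by (A1) and closedness. By (11), along this subsequence,
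$$\rho_j(\omega_n,u_n)\to\rho_{j-1}(\omega-tv,g)=g=\rho_j(\omega,u).$$
Thus $\rho_j$ is continuous.

*The upper Lipschitzian property.* Let $\bar\omega$ be as in the statement, and put $\delta=\|\omega-\bar\omega\|+\|u-\bar y\|$. By the induction hypothesis and Proposition 2.2, $g-\bar y=O(\delta)$. By assumption, $\operatorname{dist}(\bar y,\mathcal R(\omega))=O(\delta)$. Hence $\theta=O(\delta)$ and
$$\|q\|\le\|y-g\|+\operatorname{dist}(g,\mathcal R(\omega))=O(\delta).$$
The Steiner points are locally bounded, so $\lambda v=O(\delta)$. Now (10) and the induction hypothesis give $\rho_j(\omega,u)-\bar y=O(\delta)$.

Taking $\rho=\rho_{2m}$ finishes the proof. ∎

The question raised in the introduction is answered as follows.

**Theorem 3.2.** *Let $Y$ be finite-dimensional and $\bar y\in\mathcal F(\bar p)$. Suppose that $\mathcal E$ is closed around $(\bar p,\bar y)$ and that $\mathcal R$ admits a local upper Lipschitzian selection around $(\bar p,\bar y,\bar y)$. Then $\mathcal R$ is inner semicontinuous on an admissible neighborhood $\Omega$ of $(\bar p,\bar y)$ in $\mathcal E$. Moreover, there is a continuous map $r:\Omega\to Y$ with*
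$$r(p,y)\in\mathcal F(p),\qquad r(p,y)\preceq y,$$
*which is upper Lipschitzian at every point of $\Omega\cap\operatorname{gph}\mathcal F$.*

*Proof.* Take $\Omega\subset B_\eta(\bar p,\bar y)$ from Proposition 2.1(ii). If $(p,y)\in\Omega$ and $z\in\mathcal R(p,y)$, then $(p,z)\in\Omega$. Hence $(p,y,z)$ is within $2\eta$ of $(\bar p,\bar y,\bar y)$. For small $\eta$, the map $\mathcal R$ admits a local upper Lipschitzian selection at every such point, and so it is inner semicontinuous on $\Omega$. Put $r(p,y)=\rho((p,y),y)$, with $\rho$ from Theorem 3.1. ∎

The hypothesis of [19] therefore has strong topological consequences.

**Corollary 3.1.** *Let the assumptions of Theorem 3.2 hold.*

(i) *Every set $\mathcal R(\omega)$, $\omega\in\Omega$, is a compact retract of $Y$. In particular, it is contractible and locally contractible.*

(ii) *Suppose also that $\operatorname{int}K\neq\emptyset$ and $\operatorname{dist}(\bar y,\bar F(p))\to0$ as $p\to\bar p$. Then there are neighborhoods $O_1$ of $\bar p$ and $O_2$ of $\bar y$, and a continuous map $\pi:O_1\times Y\to Y$, such that $\pi(p,u)\in\mathcal F(p)$ for all $u$ and $\pi(p,u)=u$ for $u\in\mathcal F(p)\cap O_2$.*

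*Proof.* Assertion (i) follows from (9) and Proposition 3.1(i). For (ii), take a small $e\in\operatorname{int}K$ and put $O_2=\bar y+e-\operatorname{int}K$. For $p$ near $\bar p$, the set $\bar F(p)$ meets $O_2$, so $(p,\bar y+e)\in\Omega$. Put $\pi(p,u)=\rho((p,\bar y+e),u)$. ∎

The first example shows that convexity is neither necessary nor sufficient for a continuous selection.

**Example 3.1.** (i) Let $K=\mathbb R^3_+$, $\varphi(t)=2t+\sin t$, $\gamma(t)=(t,-t,-\varphi(t))$ and $\bar F(p)=\gamma(\mathbb R)$. All points of this curve are efficient, and
$$\mathcal R(p,y)=\{\gamma(t)\mid\max\{-y_2,\varphi^{-1}(-y_3)\}\le t\le y_1\}.$$
Thus $\mathcal E$ is admissible and $\mathcal R$ is Lipschitzian on it. Neither $\mathcal E$ nor any value of $\mathcal R$ with more than one point is convex.

(ii) Let $S\subset\mathbb R^3$ be the convex hull of
$$\{(t,t^2,1)\mid0\le t\le1\}\cup\{(t,t^2,-1)\mid-1\le t\le0\}.$$
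Let $K=\mathbb R^6_+$ and $\bar F(p)=\{(x,-x)\mid x\in S\}$. This set is compact and convex, and all its points are efficient. For $|t|\le1$, put $y_t=(t,t^2,1,-t,-t^2,1)$. Then $(p,y_t)\in\mathcal E$. For $t\neq0$, the only point of $\mathcal R(p,y_t)$ is the one with $x=(t,t^2,\operatorname{sgn}t)$. Hence $\mathcal R$ has no continuous selection.

The results of [19] are stated in Banach spaces. The next example shows that Theorem 3.2 does not extend to that setting, even for a cone with a uniformly positive functional and a map $\bar F$ whose nonempty values are polytopes.

**Example 3.2.** Let $P=c_0$, $Y=\ell^1$ and $K=\ell^1_+$. Partition $\mathbb N$ into sets $I_n$ with $n$ elements, and let $P_n$ be the cone of nonnegative sequences supported in $I_n$. Put $g_n(z)=\|z\|_\infty+\|z\|_1/n$ and
$$\bar F(p)=\{-z\mid0\le z\le p,\ g_n(z)\le\|p\|_\infty\}\qquad(p\in P_n).$$
Let $\bar F(p)=\emptyset$ for all other $p$. For $z,z'\in P_n$ we have
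$$z\le z'\ \Longrightarrow\ g_n(z')-g_n(z)\ge\|z'-z\|_1/n.\tag{12}$$

Write $y^-=\max\{-y,0\}$. Then $(p,y)\in\mathcal E$ if and only if $-y^-\in\bar F(p)$. A convergent sequence in $\bigcup_nP_n$ either tends to $0$ or eventually stays in one $P_n$, and it follows that $\mathcal E$ is closed. By (12) and $g_n(p)\ge\|p\|_\infty$,
$$\mathcal R(p,y)=\{-z\mid y^-\le z\le p,\ g_n(z)=\|p\|_\infty\}\qquad(p\in P_n).$$

We check that $\mathcal R$ admits a local upper Lipschitzian selection at every point $(p,y,-z)$ of its graph. Let $(p',y')\in\mathcal E$ be at a small distance $\delta$ from $(p,y)$.

* Let $p=0$, so that $z=y^-=0$, and let $p'\in P_n$. Starting from $(y')^-$, increase one coordinate at which $p'$ is largest until $g_n=\|p'\|_\infty$. This gives a point of $\mathcal R(p',y')$ of norm at most $\delta$.
* Let $0\ne p\in P_n$. Then $p'\in P_n$. Truncating $z$ coordinatewise to $[(y')^-,p']$ gives $z'$ with $\|z'-z\|_1\le n\delta$. Move from $z'$ toward $p'$ or toward $(y')^-$ until $g_n=\|p'\|_\infty$. By (12), this move has length $O(\delta)$.

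Suppose that $r$ is a continuous selection of $\mathcal R$ near $(0,0)$, and put $z(p)=-r(p,0)$. For large $n$, consider $\Delta=\{p\in P_n\mid\|p\|_\infty=1/n\}$. Radial projection identifies $\Delta$ with a simplex and preserves supports. Since $0\le z(p)\le p$, each $p\in\Delta$ belongs to the closed set
$$\Delta_i=\{p'\in\Delta\mid z_i(p')\ge\|z(p')\|_1/n\}$$
for some $i$ in its support. By the Knaster–Kuratowski–Mazurkiewicz lemma, the sets $\Delta_i$, $i\in I_n$, have a common point $p_n$.

The $n$ coordinates of $z(p_n)$ in $I_n$ are then equal, and $g_n(z(p_n))=1/n$ forces $\|z(p_n)\|_1=1/2$. This is impossible, since $p_n\to0$ and $z(0)=0$.

Finally, we turn to polyhedral cones. Let $K$ be generated by unit vectors $e_1,\dots,e_N$, and let $\Omega$ be admissible. Inner semicontinuity is no longer assumed. Put
$$s_i(\omega)=\max\{t\ge0\mid te_i\in U(\omega)\},\qquad Z_i=\{\omega\in\Omega\mid s_i(\omega)=0\},\qquad d_i(\omega)=\operatorname{dist}(\omega,Z_i).$$
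For $K=\mathbb R^m_+$, the set $Z_i$ consists of the pairs at which the $i$th objective cannot be improved without worsening another one.

By (1), $\bigcap_iZ_i$ is the set of efficient pairs in $\Omega$. By (1) and (2), $\omega-k\in Z_i$ whenever $\omega\in Z_i$ and $k\in U(\omega)$. The map $T_i\omega=\omega-s_i(\omega)e_i$ takes values in $Z_i$, so $d_i\le s_i$.

Write $K=\{k\mid\langle a_l,k\rangle\ge0\text{ for all }l\}$ with finitely many $a_l$. The functions
$$\mu_i(k)=\max\{t\ge0\mid te_i\preceq k\}=\min_{l:\,\langle a_l,e_i\rangle>0}\frac{\langle a_l,k\rangle}{\langle a_l,e_i\rangle}$$
are Lipschitzian and nondecreasing on $K$, and they vanish simultaneously only at $0$. By (1) and (3),
$$s_i(\omega)=\max\{\mu_i(k)\mid k\in W(\omega)\}.\tag{13}$$

**Theorem 3.3.** *Let $K$ be polyhedral and $\Omega$ admissible. The following are equivalent.*

(a) *$\mathcal R$ has a continuous selection on $\Omega$.*

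(b) *For each $\omega\in\Omega$, some selection of $\mathcal R$ on $\Omega$ is continuous at $\omega$.*

(c) *$\bigcap_{i=1}^N\operatorname{cl}Z_i=\bigcap_{i=1}^NZ_i$, where the closures are taken in $\Omega$.*

*Proof.* Clearly (a) implies (b). Assume (b), and let $\omega\in\Omega$ be not efficient. Take a selection $k(\cdot)$ of $W$ which is continuous at $\omega$. Since $k(\omega)\ne0$, we have $\mu_i(k(\omega))>0$ for some $i$. By (13), $s_i>0$ near $\omega$, so $\omega\notin\operatorname{cl}Z_i$. This proves (c).

Assume (c). Since $d_i\le s_i$, the formula $S_i\omega=\omega-d_i(\omega)e_i$ defines a continuous map of $\Omega$ into itself. Let $S=S_N\circ\dots\circ S_1$. As $K$ is pointed, $S\omega=\omega$ if and only if all $d_i(\omega)$ vanish. By (c), this means that $\omega$ is efficient.

Write $S^n\omega=\omega-k_n(\omega)$. The sequence $(k_n(\omega))$ is nondecreasing and lies in the compact set $U(\omega)$. For $n'\ge n$,
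$$\|k_{n'}(\omega)-k_n(\omega)\|\le\ell(k_{n'}(\omega))-\ell(k_n(\omega)),$$
so it converges to some $k(\omega)\in U(\omega)$. The pair $\omega-k(\omega)$ is fixed by $S$. Hence $k(\omega)\in W(\omega)$.

It remains to prove that $k(\cdot)$ is continuous. Fix $\omega$ and $\varepsilon>0$. By (A2), the efficient pair $\omega-k(\omega)$ has an open neighborhood $O$ in $\Omega$ on which $U(\cdot)\subset B_\varepsilon(0)$. Choose $n$ with $S^n\omega\in O$. For all $\omega'$ near $\omega$ we have $S^n\omega'\in O$, and therefore
$$k(\omega')-k_n(\omega')\in U(S^n\omega')\subset B_\varepsilon(0).$$
Since $k_n$ is continuous, $\limsup_{\omega'\to\omega}\|k(\omega')-k(\omega)\|\le2\varepsilon$. Thus (a) holds. ∎

**Remark 3.1.** These conditions are strictly weaker than inner semicontinuity. Let $P=\mathbb R$, $K=\mathbb R^2_+$, $\bar F(0)=\{(t,-t)\mid|t|\le1\}$ and $\bar F(p)=\{0\}$ for $p\ne0$. Then $\mathcal R$ is not inner semicontinuous on $\mathcal E$. A continuous selection is $(t,-t)$, where $t$ is the point of $[-y_2,y_1]$ nearest to $0$.

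The implication from (b) to (a) can fail if $K$ is not polyhedral.

**Example 3.3.** Let $P=\mathbb R$, and let $K$ be the positive semidefinite cone in the space $Y$ of symmetric $3\times3$ matrices. Let $f_1,f_2,f_3$ be the standard basis of $\mathbb R^3$. Put $h_j=f_1$ for odd $j$ and $h_j=f_2$ for even $j$. Define $G(0)=\{f_3\}$, $G(1/j)=\{f_3,f_3+h_j/j\}$ for $j\in\mathbb N$, and $G(p)=\emptyset$ otherwise. Let
$$\bar F(p)=\{y\mid\operatorname{tr}y\ge0\text{ and }a^Tya\ge0\text{ for some }a\in G(p)\}.$$
Then $\mathcal E=\operatorname{gph}\bar F$ is admissible by Proposition 2.1(i).

If $y\in\bar F(p)$, $a$ is as in the definition and $b$ is a unit vector orthogonal to $a$, then $(\operatorname{tr}y)bb^T\in U(p,y)$. Hence the efficient points are those of trace zero, and $(\operatorname{tr}y)bb^T\in W(p,y)$.

Condition (b) holds. At an isolated parameter $p=1/j$, use one $b$ orthogonal to both vectors of $G(p)$. At $p=0$, use for each nearby pair the normalized projection of $f_1$ onto $a^\perp$, which tends to $f_1$.

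Suppose that $k(\cdot)$ is a continuous selection of $W$. The matrices
$$y_j=\tfrac12(f_1f_1^T+f_2f_2^T)-\tfrac1{4j}(h_jf_3^T+f_3h_j^T)$$
have trace one and satisfy $a^Ty_ja=0$ for both $a\in G(1/j)$. Fix one such $a$, and choose a unit vector $w$ orthogonal to $a$ but not to the other vector. For $0<\varepsilon<1$, the pair $(1/j,y_j-\varepsilon ww^T)$ lies in $\mathcal E$, and each of its feasible improvements annihilates $a$.

By continuity, $k(1/j,y_j)$ annihilates both vectors of $G(1/j)$. It has trace one, so it equals $f_2f_2^T$ for odd $j$ and $f_1f_1^T$ for even $j$. This is a contradiction, because $(1/j,y_j)$ converges in $\mathcal E$.

The sets $Z_i$ also determine when Theorem 3.1 applies and when its conclusion holds in Lipschitzian form.

**Theorem 3.4.** *Let $K$ be polyhedral and $\Omega$ admissible. Then $\mathcal R$ is inner semicontinuous on $\Omega$ if and only if every $Z_i$ is closed in $\Omega$. Moreover, the following are equivalent.*

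(a) *$\mathcal R$ is Lipschitzian on $\Omega$.*

(b) *There is $c>0$ such that $s_i\le c\,d_i$ on $\Omega$ for all $i$.*

(c) *There is a Lipschitzian map $\rho:\Omega\times Y\to Y$ satisfying (9).*

*Proof.* If $\mathcal R$ is inner semicontinuous, then $s_i$ is continuous by (13) and Proposition 3.1(i), so $Z_i$ is closed. If (a) holds, then $s_i$ is Lipschitzian by (13), which gives (b).

Conversely, let $Z_i$ be closed and let $\omega_n\to\omega$ in $\Omega$. By (A2), the sequence $(s_i(\omega_n))$ is bounded, and each of its cluster points $t$ satisfies $te_i\in U(\omega)$ and $\omega-te_i\in Z_i$. Thus $t=s_i(\omega)$, and $s_i$ is continuous.

If (b) holds and $t=s_i(\omega')\le s_i(\omega)$, then $\omega'-te_i\in Z_i$. Consequently
$$s_i(\omega)-s_i(\omega')=s_i(\omega-te_i)\le c\,d_i(\omega-te_i)\le c\|\omega-\omega'\|,$$
and $s_i$ is Lipschitzian.

We now construct $\rho$ from the functions $s_i$. Given $\omega=(p,y)$ and $u\in Y$, let $h_0$ be the metric projection of $y-u$ onto $K$, and let $\omega_0=\omega$. For $i=1,\dots,N$, put
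$$\alpha_i=\mu_i(h_{i-1}),\qquad h_i=h_{i-1}-\alpha_ie_i,\qquad\omega_i=\omega_{i-1}-\min\{\alpha_i,s_i(\omega_{i-1})\}e_i.$$
Define $\rho$ by $(p,\rho(\omega,u))=T_N\cdots T_1\omega_N$. This pair lies in every $Z_i$, so $\rho(\omega,u)\in\mathcal R(\omega)$.

Since $\mu_i(h_N)\le\mu_i(h_i)=0$ for all $i$, we have $h_N=0$ and $h_0=\sum_i\alpha_ie_i$. If $u\in\mathcal R(\omega)$, then $h_0=y-u$, and all partial sums of this decomposition lie in $U(\omega)$ by (1). Hence $\omega_N=(p,u)$ and $\rho(\omega,u)=u$.

Thus (9) holds. The map $\rho$ is continuous when the $s_i$ are continuous, and Lipschitzian when they are Lipschitzian. The selections $\rho(\cdot,z)$ show that a continuous $\rho$ makes $\mathcal R$ inner semicontinuous and that (c) implies (a). ∎

**Remark 3.2.** Suppose that, in Theorem 3.2, $K$ is polyhedral and the local selections have a common constant and a common radius. Then $\mathcal R$ is Lipschitzian on a small admissible neighborhood. By Theorem 3.4, the map $r$, and the map $\pi$ of Corollary 3.1(ii), can be chosen Lipschitzian. We do not know whether this holds for every cone. Without common constants, Theorem 3.2 asserts the upper Lipschitzian property at efficient pairs only.
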